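# Parameters as splitting particles: how far the data determine a trained ReLU network

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent moves the neurons of a network like particles stirred by a noise that they all share. We ask whether this noise and the initial condition determine the trained network. For smooth activations they do. For ReLU, the answer depends on what is observed. The parameters are not determined: in dimension $d\ge3$ the stochastic differential equation of training has no strong solution. In the discrete algorithm with strong label noise and $d\ge5$, redrawing one label turns a neuron by an angle that does not vanish with the step size and has an explicit $\chi^2$ law at short times. The represented function is nevertheless determined at infinite width. For label noise of fixed strength and $d\ge40$, we prove that a network of $n$ neurons lies within $O(n^{-1/2})$ of a functional of the noise. We also prove a central limit theorem. It contains a new Gaussian term, which is drawn afresh when training is repeated from the same initial condition with the noise perturbed by an arbitrarily small multiple of $n^{-1/2}$.

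## 1 Introduction

The training of a wide shallow network can be described by the evolution of its distribution of parameters [1, 2, 3, 4]. Rotskoff and Vanden-Eijnden [1] kept the noise of stochastic gradient descent (SGD) in this description. All neurons see the same samples, so they obtained a stochastic differential equation (SDE) in which the particles receive correlated noise. Gess, Gvalani and Konarovskyi [5] wrote this SDE in terms of a white noise on the data space, which also describes how two runs on the same data are coupled [6]. For Lipschitz coefficients they proved pathwise uniqueness and convergence at rate $n^{-1/2}$.

That hypothesis excludes the ReLU networks used in the experiments of [1]. In practice, ReLU training is very sensitive to small perturbations [7], and smoothing the activation improves reproducibility [8]. We show that the particle description predicts a qualitative difference between the two cases, and we compute its effect on the trained function.

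**Splitting of the particles**—The ReLU noise is only $1/2$-Hölder in the parameters. Particles in rough random velocity fields can split, a phenomenon called spontaneous stochasticity in the Kraichnan model of turbulence [9, 10]. Le Jan and Raimond [11] developed its theory for non-interacting particles, including isotropic flows on spheres. We prove that splitting occurs in the SDE of [1], whose noise is neither isotropic nor independent of the network. The idea of testing for a strong solution with two correlated noises comes from [11, 12].

**Influence of one label**—For smooth losses, changing one sample changes the outcome of SGD on a bounded time interval by about one step, as in the stability estimates of [13]. For ReLU we show that the change can be of order one. It is caused by samples that activate a neuron in one run and not in the other. Zhao et al. [14] study a complementary regime, in which such samples are too rare to separate two similar neurons.

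**Convergence and fluctuations**—We prove a law of large numbers (LLN) and a central limit theorem (CLT) at fixed noise strength. In the CLTs with common noise of [15, 16, 17], the particle system is pathwise unique. Here it is not, and the limit has an additional term. We remove the interaction by Girsanov's theorem, a classical device for mean-field systems [18]. The main step is to show that the conditional mean of a splitting particle is Malliavin differentiable in the noise. We then invert an adapted shift of Wiener space, in the spirit of [19]. A different route to uniqueness under Kraichnan noise, for the Euler equations, appears in [20].

**Key assumptions**—As in [1], samples are never reused. The splitting result covers the SDE of [1], with or without label noise. The other results concern the regime in which label noise dominates.

## 2 Particles in a common noise

Let $\mu$ be the uniform probability measure on $\Omega=S^{d-1}(\sqrt d)$, let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu)$, and let the target $f:\Omega\to\mathbb R$ be continuous. For $z=(c,y)\in\mathbb R\times\mathbb R^d$ set

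$$g(x,z)=c\,(x\cdot y)_+,\qquad V(x,z)=\nabla_zg=\big((x\cdot y)_+,\ c\,x\,1_{x\cdot y>0}\big).$$

We write $u=y/|y|$ and $a=c/|y|$. The network and its residual are $f_n=\frac1n\sum_{i=1}^n g(\cdot,Z_i)$ and $r=f-f_n$. With batch size one, SGD reads

$$Z_i^{k+1}=Z_i^k+\Delta t\,\big(r^k(X_k)+\sigma\xi_k\big)V(X_k,Z_i^k).\tag{1}$$

The $X_k$ are iid with law $\mu$. The label errors $\xi_k$ are iid and independent of the $X_k$. They are bounded, with mean zero, variance one and a bounded density.

The corresponding SDE is

$$dZ_i=\langle r,V_i\rangle dt+\sqrt\theta\,\big\langle rV_i-\langle r,V_i\rangle,d\bar W\big\rangle+\sqrt\gamma\,\langle V_i,dW\rangle,\qquad V_i=V(\cdot,Z_i),\tag{2}$$

where $\bar W,W$ are independent cylindrical Brownian motions on $L^2(\mu)$. For batch size $P$ one has $\theta=\Delta t/P$ and $\gamma=\theta\sigma^2$. The case $\gamma=0$ is the SDE of [1], in the form used in [5]. The coefficients are continuous where all $y_i\ne0$, so weak solutions exist up to the exit from any compact subset of this region.

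Given a solution $Z$, a *rerun* $Z'$ is an independent draw from the conditional law of $Z$ given the initial condition and the noise. We also use reruns in which this conditional law is evaluated at a second noise, correlated with the first. By the Yamada–Watanabe construction [21], $Z$ and $Z'$ are solutions in a common filtration. A solution is *strong* if it is a function of the initial condition and the noise, that is, if it equals its rerun.

Consider two directions $u,u'$ at angle $\alpha\in(0,\pi)$. Let $e_\pm$ be the unit vectors along $u\pm u'$, and let $\Pi$ be the projection onto $\{u,u'\}^\perp$. The set $\mathcal S$ of inputs that activate exactly one of the two has $\mu(\mathcal S)=\alpha/\pi$. Integration in polar coordinates gives

$$Q(u,u'):=2\int xx^T1_{x\cdot u>0}1_{x\cdot u'>0}\,d\mu=q_0\Pi+q_+e_+e_+^T+q_-e_-e_-^T,\tag{3}$$

$$q_0=1-\frac\alpha\pi,\qquad q_\pm=q_0\pm\frac{\sin\alpha}\pi .$$

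The noises of two nearby particles thus decorrelate at order $\alpha$. For a smooth activation the order would be $\alpha^2$.

## 3 Finite width

In this section $n$ is fixed and the initial condition $z^0$ is deterministic, with all $y_j^0\neq0$. We follow a neuron $i$ with $c_i^0\ne0$. All proofs are in the supplementary material.

### 3.1 Splitting

**Proposition 3.1 (No strong solution)** *Let $d\ge3$. Suppose that $\gamma>0$, or that $\theta>0$ and the initial residual does not vanish identically on $\{x\in\Omega:x\cdot y_i^0=0\}$. Let $Z$ be any solution of (2), stopped on leaving a small ball around $z^0$, and let $Z'$ be a rerun. Almost surely, $u_i(t)\ne u_i'(t)$ for arbitrarily small $t>0$. Moreover, for some $C<\infty$ and all small $t$,*

$$t/C\le\mathbb E|u_i(t)-u_i'(t)|\le Ct .$$

In particular, the conditional law of the trajectory given the noise has no atoms.

### 3.2 Influence of one label

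The same effect occurs in the algorithm. Run (1) twice from $z^0$, with the same inputs and labels except that $\xi_0$ is redrawn. Condition on $X_0\cdot y_i^0>0$. Let $\alpha_i(t)$ be the angle between the two copies of $y_i$ after $\lfloor t/\Delta t\rfloor$ steps.

**Proposition 3.2 (Law of the separation)** *Let $d\ge5$ and fix $\gamma=\sigma^2\Delta t>0$. If $\Delta t\to0$, $t\to0$ and $t/\sqrt{\Delta t}\to\infty$, then*

$$\frac{\alpha_i(t)}t\ \longrightarrow\ \frac{\gamma\,(a_i^0)^2}{2\pi}\,\chi^2_{d-2}\qquad\text{in distribution.}$$

Here $t$ may tend to zero arbitrarily slowly. A diagonal argument therefore shows that for each $\delta>0$ there is $C$ such that $\liminf_{\Delta t\to0}\mathbb P(\alpha_i(t)\ge t/C)\ge1-\delta$ for every small fixed $t$. The step in which the label was changed has size only $O(\sqrt{\Delta t})$.

## 4 Infinite width

We now take $\theta=0$ and $\gamma>0$, as in the scaling of Proposition 3.2, and fix a horizon $T$. **Throughout this section $d\ge40$.** The $Z_i(0)$ are iid with law $\rho_{\rm in}$, which has compact support in $\{|c|\le|y|\}\setminus\{0\}$. We assume that $u$ has a bounded density under $\rho_{\rm in}$ and that $\rho_{\rm in}(c\ne0)>0$.

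Let $\mathcal H=L^2([0,T]\times\Omega)$, with norm $\|\cdot\|$. For $b\in\mathcal H$, write $W+b$ for the path $W_t+\int_0^tb$. Equation (2) says that every particle solves

$$dZ=\sqrt\gamma\,\langle V(\cdot,Z),dB\rangle\tag{4}$$

with $B=B^n:=W+\gamma^{-1/2}(f-f_n)$.

A *free particle* is a solution of (4) in which $B$ is a cylindrical Brownian motion and $Z(0)\sim\rho_{\rm in}$. For a free particle, define the $\mathcal H$-valued variables

$$\Gamma=\big(g(\cdot,Z(t))\big)_{t\le T},\qquad \Psi(B,z)=\mathbb E[\Gamma\mid B,Z(0)=z],\qquad\Phi(B)=\mathbb E[\Gamma\mid B].$$

We write $D$ for the Malliavin derivative and $\mathbb D^{1,2}$ for its domain [22].

**Proposition 4.1 (Regularity of the conditional mean)** *We have $\Phi\in\mathbb D^{1,2}(\mathcal H)$. The operator $R(B)=(I+\gamma^{-1/2}D\Phi(B))^{-1}$ on $\mathcal H$ exists almost surely.*

### 4.1 Law of large numbers

**Proposition 4.2 (LLN)** *Equation (2) has a solution on $[0,T]$, and the joint law of the solution and $W$ is unique. There is a unique $W$-adapted process $f_0\in\mathcal H$ such that*

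$$f_0=\Phi(B^0),\qquad B^0=W+\gamma^{-1/2}(f-f_0).\tag{5}$$

*The sequence $\sqrt n\,\|f_n-f_0\|$ is bounded in probability.*

A network and its rerun therefore represent the same function up to $O(n^{-1/2})$, although their parameters differ.

### 4.2 Central limit theorem and irreproducible fluctuations

Let $\Sigma^{\rm in}(B)$ and $\Sigma^{\rm sp}(B)$ be the covariance operators, conditional on $B$, of $\Psi(B,Z(0))$ and of $\Gamma-\Psi(B,Z(0))$.

**Proposition 4.3 (CLT)** *Jointly with $W$,*

$$\sqrt n\,(f_n-f_0)\ \longrightarrow\ R(B^0)\,(\zeta^{\rm in}+\zeta^{\rm sp})\qquad\text{in distribution in }\mathcal H .$$

*Given $W$, the vectors $\zeta^{\rm in}$ and $\zeta^{\rm sp}$ are independent centered Gaussians with covariances $\Sigma^{\rm in}(B^0)$ and $\Sigma^{\rm sp}(B^0)$. Almost surely $\Sigma^{\rm sp}(B^0)\ne0$.*

The first term is the sampling error of the initial condition, carried by the flow. The second is produced by splitting, and it vanishes for Lipschitz coefficients because then $\Gamma=\Psi(B,Z(0))$. Training twice isolates it.

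**Proposition 4.4 (Difference between two runs)** *Let $f_n'$ be a rerun from the same initial condition with noise $W'=\sqrt{1-\varepsilon^2}\,W+\varepsilon\tilde W$, where $\tilde W$ is an independent copy of $W$ and $\varepsilon=\eta n^{-1/2}$. As $n\to\infty$ and then $\eta\downarrow0$,*

$$\sqrt n\,(f_n-f_n')\ \longrightarrow\ \sqrt2\,R(B^0)\,\zeta^{\rm sp}\qquad\text{in distribution.}$$

*The limit is almost surely nonzero.*

The iterated limit means that $\lim_{\eta\downarrow 0}\limsup_{n}$ of the Lévy–Prokhorov distance is zero. For Lipschitz coefficients $f_n-f_n'$ would be of order $\varepsilon$, and the limit would vanish.

## 5 Conclusions and outlook

The noise of SGD does not determine the parameters of a ReLU network. In the label noise regime it does determine the function represented at infinite width. The randomness created by splitting enters at the same order $n^{-1/2}$ as the randomness of the initialization.

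Three restrictions remain. The bound $d\ge40$ includes the dimension $50$ of the ReLU experiments in [1], but it comes from unoptimized constants. Section 4 does not cover $\theta>0$, since Girsanov's theorem cannot remove a residual from the noise amplitude. Finally, for exactly equal noises we prove the upper bound $O(n^{-1/2})$ on $f_n-f_n'$, while our proof of the limit law needs $\eta>0$.

---

# Supplementary Material

Below, $C$ and $c_*$ are positive constants that may change from line to line. Primes refer to a second run or a second particle. We set $P_u=I-uu^T$ and

$$v(x,z)=a\,P_ux\,1_{x\cdot u>0}.$$

## S1 Finite width: splitting

We prove Proposition 3.1, dropping the index $i$. By Itô's formula, the drift of $u$ is a continuous function of $Z$, and its noise is that of (2) with $V$ replaced by $v$. Put $s=|u-u'|$.

**Transverse variance.** Let $\mathcal A$ be the covariance rate of $u-u'$ when configurations $z,z'$ are driven by the same noise. We claim that, for $z,z'$ in a small open ball $\mathcal N$ around $z^0$ and $s>0$,

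$$\operatorname{tr}(\Pi\mathcal A)\ge c_*s.\tag{S1}$$

The function $\Pi(rv-r'v')$ vanishes where both neurons are inactive, a set of measure at least $1/4$. By Cauchy–Schwarz, its variance is at least a quarter of its second moment. On $\mathcal S$ only one of its two terms is present. Hence

$$\operatorname{tr}(\Pi\mathcal A)\ge\tfrac14\min(a^2,a'^2)\int_{\mathcal S}\big(\theta\min(r^2,r'^2)+\gamma\big)|\Pi x|^2d\mu .$$

Consider any sequence $z,z'\to z^0$ along which $e_-\to e$. The measures $s^{-1}1_{\mathcal S}\,\mu$ converge weakly to a positive multiple of $|x\cdot e|\,\omega(dx)$, where $\omega$ is uniform on the equator $\{x\cdot u^0=0\}$. On the equator, $|\Pi x|^2\to d-(x\cdot e)^2$. Since $d\ge3$, both factors are positive $\omega$-almost everywhere. By the hypothesis and the continuity of $r$, the right side divided by $s$ has a positive limit. Compactness gives (S1).

**Correlated noises.** Let $Z'$ be a rerun whose noise has correlation $\varrho\in[1/2,1)$ with the first. The covariance rate of $u-u'$ is now

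$$\varrho\mathcal A+(1-\varrho)(\mathcal A_1+\mathcal A_1'),$$

where $\mathcal A_1$ is the covariance rate of $u$ alone. By the hypothesis, its trace is positive on $\mathcal N$. The occupation formula, applied to each coordinate, shows that $u-u'$ spends zero time at $0$ before either run leaves $\mathcal N$.

The Hessian of $(s^2+\epsilon)^{1/2}$, as a function of $u-u'$, is nonnegative and dominates $(s^2+\epsilon)^{-1/2}\Pi$ when $s>0$. Shrink $\mathcal N$ so that the drifts of $u$ and $u'$ differ by at most $c_*/8$. Itô's formula, (S1) and the limit $\epsilon\to0$ give

$$\mathbb E\,s(\tau)\ge(c_*/8)\,\mathbb E\tau\tag{S2}$$

for bounded stopping times $\tau$ not exceeding the first exit from $\mathcal N$. That exit precedes $t$ with probability $O(t^2)$. Thus $\mathbb Es(t)\ge t/C$ for small $t$, uniformly in $\varrho$. Also, if $\tau_\delta$ is the exit time from $\{z,z'\in\mathcal N,\ s<\delta\}$, then $\mathbb E[\tau_\delta\wedge1]\le C\delta$.

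**Equal noises.** For bounded $F,G$, the quantity $\mathbb E[F(Z)G(Z')]$ is the pairing of two conditional expectations under the Ornstein–Uhlenbeck semigroup. It is therefore continuous as $\varrho\to1$. The marginals are fixed, so $(Z,Z')$ converges in law to the pair with equal noises. Both bounds pass to the limit, because exit times from open sets are lower semicontinuous. Letting $\delta\to0$ shows that $\inf\{t:s(t)>0\}=0$ almost surely.

For equal noises the drift in (2) is locally Lipschitz, and the squared $L^2(\mu)$ distance between the noise coefficients is at most $C|z-z'|$. Up to the exit from $\mathcal N$, this gives

$$\frac d{dt}\mathbb E|Z-Z'|^2\le C\big(\mathbb E|Z-Z'|^2\big)^{1/2}.$$

The upper bound follows. ∎

Only the continuity of the drift was used for the almost sure statement, so that statement also holds for a free particle.

## S2 Finite width: influence of one label

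We prove Proposition 3.2. Put $h=\sigma\Delta t$, so that $h^2=\gamma\Delta t$ and $h/t\to0$. Let

$$N_k=|Z^k-Z'^k|,\qquad s_k=|u^k-u'^k|,$$

and let $\Delta_k$ be the increment of $u-u'$ at step $k$. Call the step a *kick* if $X_k\in\mathcal S$. Write $\mathbb E_k$ for expectation given the past.

Up to time $2t$, both runs stay in any fixed ball around $z^0$ with probability tending to one. We stop them on leaving a small ball, on which $aa'\ge c_*$.

**One step.** As in Sec. S1, $\mathbb E_k[N_{k+1}^2-N_k^2]\le Ch^2N_k$ for $k\ge1$, while $N_1\le Ch$. Hence $(\mathbb EN_{k\wedge\tau}^2)^{1/2}\le C(h+kh^2)$ for every stopping time $\tau$, and

$$\max_{j\le k}N_j=O_{\mathbb P}(h+kh^2).\tag{S3}$$

The update of an active neuron is Lipschitz in the parameters and smooth in $h$, and an inactive neuron does not move. Therefore

$$\Delta_k=h\xi_k(v-v')(X_k)+O\big(h^2(1_{\rm kick}+N_k)\big),\qquad|\Delta_k|\le Ch,\qquad|\mathbb E_k\Delta_k|\le Ch^2N_k.\tag{S4}$$

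The second moment matrix of $v-v'$ is

$$M=\tfrac12\big[a^2P_u+a'^2P_{u'}-aa'(P_uQP_{u'}+P_{u'}QP_u)\big].$$

Put $m=(a-a')^2/2$ and $\ell=aa's/\pi$. By (3),

$$e_-^TMe_-=(m+2\ell)(1+O(s)),\qquad\operatorname{tr}M-e_-^TMe_-=(d-2)(m+\ell)(1+O(s)).$$

For $s_k\ge Ah$ with $A$ large, Taylor's formula gives

$$\mathbb E_k[s_{k+1}^p-s_k^p]=\tfrac p2h^2s_k^{p-2}\Big[(d-2)(m+\ell)+(p-1)(m+2\ell)+(m+\ell)\,O\big(N_k+h/s_k+\sqrt h\big)\Big].\tag{S5}$$

The three errors come from the mean and the angular corrections, the third-order term, and the remainder in (S4), respectively.

Fix $A$ large and the ball small. While $s_k\ge Ah$, the case $p=1$ gives $\mathbb E_k[s_{k+1}-s_k]\ge c_*h^2$. For $p=-1/4$, the main terms in the bracket are $(d-\frac{13}4)m+(d-\frac92)\ell$. Since $d\ge5$, $s_k^{-1/4}$ is a supermartingale in this region.

**Leaving the scale $h$.** We claim that, for every $A'$, the process $s$ reaches $A'h$ in $O_{\mathbb P}(1/h)$ steps.

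Over $K/h$ steps, with $K$ fixed, (S3) gives $N=O_{\mathbb P}(h)$. The increments $\Delta_k1_{\text{no kick}}$ have conditional mean $O(h^2N_k)$ and second moment $O(h^2N_k^2)$. By Doob's inequality, their partial sums are uniformly $O_{\mathbb P}(h^{3/2})$.

A kick adds $\pm h\xi_kaP_uX_k+O(h^2)$, with $a,u$ taken from the active run. Given a kick, $|P_uX_k|\ge c_*$, and $|X_k\cdot e_-|\ge c_*$ with probability at least $c_*$. By the assumptions on $\xi_k$, a kick therefore

- increases $s$ by at least $c_*h$ with conditional probability at least $c_*$;
- leaves $s<\epsilon h$ with conditional probability at most $C(\epsilon+h)$.

While $s\ge\epsilon h/2$, each step is a kick with probability at least $\epsilon h/(2\pi)$. Also, $s_1/h$ converges to $|a^0(\xi_0-\xi_0')P_{u^0}X_0|$, which is almost surely positive.

Choose $j$ so large that $j$ kicks contain $\lceil2A'/c_*\rceil$ consecutive increases with probability close to one. Next choose $\epsilon$ so small that $Cj\epsilon$ and the limiting probability of $s_1<\epsilon h$ are small. Finally choose $K$ so large that $j$ kicks occur within $K/h$ steps with probability close to one. This proves the claim.

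**Reaching the scale $t$.** Starting above $A'h$, the process $s$ falls below $Ah$ with probability at most $(A/A')^{1/4}$. By the drift bound, the mean number of steps before it does so, reaches $\lambda t$, or is stopped is at most $C(\lambda t+h)/h^2$.

Let $k_\lambda$ be the first step with $s\ge\lambda t$. Since $A'$ is arbitrary and $1/h\ll t/h^2$, Markov's inequality gives

$$\limsup\mathbb P\big(k_\lambda\Delta t>\sqrt\lambda\,t\big)\le C\sqrt\lambda.\tag{S6}$$

**The diffusion limit.** Put $\kappa=\gamma(a^0)^2/(2\pi)$. Up to time $2t$ we have $m=O_{\mathbb P}(t^2)$ by (S3). While $s/t$ stays in a compact subset of $(0,\infty)$, the increments of $s$ therefore have conditional mean $(d-2)\kappa\Delta t\,(1+o_{\mathbb P}(1))$ and second moment $4\kappa s\Delta t\,(1+o_{\mathbb P}(1))$. Their size is $O(h)=o(t)$.

By the diffusion approximation theorem [23, Theorem 7.4.1], the process $s/t$, started at step $k_\lambda$ and observed on the time scale $t$, converges to the solution of

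$$d\mathsf s=(d-2)\kappa\,d\tau+2\sqrt{\kappa\mathsf s}\,dw,\qquad\mathsf s(0)=\lambda .$$

This squared Bessel process neither explodes nor hits zero, so the localization can be removed. Now let $\lambda\to0$ and use (S6). The process started at zero has law $\kappa\chi^2_{d-2}$ at time one. Since $\alpha/s\to1$, the proposition follows. ∎

## S3 Infinite width: the free particles

In this section we rescale time so that $\gamma=2$. Equation (4) becomes

$$dc=y\cdot d\beta,\qquad dy=c\,d\beta,\qquad d\beta=\sqrt2\,\langle x1_{x\cdot u>0},dB\rangle,\tag{S7}$$

where $\beta$ is a standard Brownian motion in $\mathbb R^d$. This equation is linear in $Z$, so $Z$ never vanishes and has moments of all orders. The process $|y|^2-c^2$ has no martingale part, and its drift is $d\cdot c^2-|y|^2\ge-(|y|^2-c^2)$. Hence $|a|\le1$ and $y\ne0$ at all times.

### S3.1 Repulsion and conditional independence

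Consider two free particles with independent initial conditions and noises of correlation $\varrho\in[0,1]$. Then $d\langle\beta,\beta'\rangle=\varrho Q\,dt$ and

$$du=aP_u\,d\beta-\tfrac{d-1}2a^2u\,dt .$$

Put $A=a^2+a'^2$ and $A_1=2\varrho aa'$, so that $|A_1|\le A\le2$. Itô's formula for $\cos\alpha=u\cdot u'$ shows that $\alpha$ has drift and variance rate

$$\mathsf m=\frac{d-2}{2\sin\alpha}(A\cos\alpha-A_1q_0),\qquad\mathsf v=A-A_1\Big(q_0\cos\alpha-\frac{\sin\alpha}\pi\Big).$$

Define

$$\Lambda=\frac{A-A_1q_0}{\sin^2\alpha}\ \ge\ \frac{a'^2}{\pi\alpha}.\tag{S8}$$

We have $A-A_1q_0\ge A\alpha/\pi$. Consequently, as $\alpha\to0$ or $\alpha\to\pi$,

$$\mathsf m\cot\alpha=\big(\tfrac{d-2}2+o(1)\big)\Lambda,\qquad\mathsf v/\sin^2\alpha\le(2+o(1))\Lambda,$$

uniformly in $a,a',\varrho$. For $\psi_p=\sin^{-p}\alpha$ with $p>0$, and for every $\delta>0$, it follows that

$$\frac{\mathsf v}{\sin^2\alpha}\le(2+\delta)\Lambda+C_\delta,\qquad\operatorname{drift}(\psi_p)\le\Big[\Big(\delta-\frac p2(d-4-2p)\Big)\Lambda+C_\delta\Big]\psi_p.\tag{S9}$$

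Thus $e^{-Ct}\psi_{12}$ is a nonnegative local supermartingale. Its initial value is integrable because $u(0)$ has a bounded density. Hence $\sin\alpha$ never vanishes, and

$$\sup_{\varrho,\ t\le T}\mathbb E\sin^{-12}\alpha(t)<\infty.\tag{S10}$$

**Lemma S1** *Free particles $Z_1,\dots,Z_n$ with iid initial conditions and the same $B$ are conditionally iid given $B$. Their joint law with $B$ is unique.*

*Proof.* Conditionally iid copies form a solution, so it suffices to prove uniqueness. We have just seen that no two directions become parallel. On that region the matrix $(Q(u_i,u_j))_{ij}$ is smooth. It is also positive definite: if $\sum_i(w_i\cdot x)1_{x\cdot u_i>0}=0$ almost everywhere, comparing the two sides of the hyperplane $u_i^\perp$ gives $w_i=0$.

Tilt the measure by $\exp(\int\langle k,dB\rangle-\frac12\|k\|^2)$, with $k$ bounded and deterministic. This adds a locally Lipschitz drift to (S7). Using the square root of the matrix above, the particles solve a finite-dimensional SDE with locally Lipschitz coefficients. Their tilted law is therefore unique. As $k$ varies, these laws determine the joint law with $B$. ∎

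### S3.2 Proof of Proposition 4.1

Let the two particles be conditionally independent given their noises. Fix $t$, and let $\Phi_t^{(k)}$ be the $k$th Wiener chaos component of $\Phi_t$. Then

$$F(\varrho):=\mathbb E\big\langle g(\cdot,Z(t)),g(\cdot,Z'(t))\big\rangle=\sum_{k\ge0}\varrho^k\,\mathbb E\|\Phi_t^{(k)}\|_{L^2(\mu)}^2 .$$

A square integrable variable lies in $\mathbb D^{1,2}$ exactly when its squared chaos norms, weighted by $k$, are summable. The sum is then the mean square of its derivative [22, Sec. 1.2]. It therefore suffices to bound $F'(\varrho)$ uniformly in $\varrho<1$ and $t\le T$.

**A coupling in $\varrho$.** The law of the pair is realized by (S7) with

$$\beta=w,\qquad d\beta'=\varrho Q\,dw+S\,dw',\qquad S=(I-\varrho^2Q^2)^{1/2},$$

where $w,w'$ are independent Brownian motions. Only $Z'$ depends on $\varrho$.

By its definition as an integral, $Q$ is Lipschitz in $(u,u')$. Locally uniformly in $\varrho<1$, the equation for $Z'$ thus has globally Lipschitz coefficients on the cone $|c|\le|y|$. Difference quotients in $\varrho$ are therefore bounded in $L^4$. The coefficients are smooth off the set $\{\sin\alpha=0\}$, which the pair avoids. By localization, $J=\partial_\varrho Z'$ exists in $L^2$ and solves

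$$dJ_c=J_y\cdot d\beta'+y'^T\dot H\,d\mathbf w,\qquad dJ_y=J_c\,d\beta'+c'\dot H\,d\mathbf w,\qquad J(0)=0.$$

Here $\mathbf w=(w,w')$, $H=(\varrho Q,S)$, and $\dot H=\partial_\varrho H+\partial_{u'}H[P_{u'}J_y/|y'|]$. Since $|F'(\varrho)|\le C\,\mathbb E[|Z|^2|Z'||J|]$, it remains to bound $\mathbb E|J|^2$.

**Derivatives of $S$.** The eigenvalues of $S$ are $s_j=(1-\varrho^2q_j^2)^{1/2}$. Since $1-q_+=(\alpha-\sin\alpha)/\pi$, we have $\|\partial_\varrho S\|\le C\alpha^{-3/2}$.

Now let $\partial$ denote a derivative in $u'$ along a unit tangent vector. We have $|\partial s_j|\le|dq_j/d\alpha|\,(1-q_j^2)^{-1/2}$. As $\alpha\to0$, uniformly in $\varrho$, this gives

$$|\partial s_0|^2\le\frac{1+o(1)}{2\pi\alpha},\qquad|\partial s_-|^2\le\frac{1+o(1)}{\pi\alpha},\qquad\partial s_+=O(1).$$

Furthermore,

$$|s_--s_0|^2\le q_0^2-q_-^2\le\frac{2\alpha}\pi,\qquad|\partial e_-|\le\frac{1+o(1)}\alpha,\qquad\partial e_+=O(1).$$

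Differentiating the spectral decomposition yields

$$\partial S=(\partial s_0)\Pi+(\partial s_-)e_-e_-^T+(s_--s_0)\big(\partial e_-\,e_-^T+e_-\,\partial e_-^T\big)+O(1).$$

The three displayed terms are orthogonal for the Hilbert–Schmidt inner product. Hence

$$\|\partial S\|_{\rm HS}^2\le\frac{d+8+o(1)}{2\pi\alpha},\qquad\|\partial S\|_{\rm op}^2\le\frac{(1+\sqrt2)^2+o(1)}{\pi\alpha}.$$

Also $u'^T\partial S=O(1)$, because $\Pi u'=0$, $u'\cdot e_-=O(\alpha)$ and $u'\cdot\partial e_-=O(1)$. When $\alpha$ is bounded away from zero, $\|Q\|_{\rm op}$ is bounded away from one and $\partial S=O(1)$.

By (S8), the diffusion matrix of $J$ can therefore be written $\Xi=\Xi_0+\Xi_1$. The part $\Xi_0$ is the block $c'\,\partial_{u'}S[P_{u'}J_y/|y'|]$, and

$$\|\Xi_0\|_{\rm HS}^2\le\Big[\Big(\frac{d+8}2+\delta\Big)\Lambda+C_\delta\Big]|J|^2,\qquad\|\Xi_0\|_{\rm op}^2\le\Big[\big((1+\sqrt2)^2+\delta\big)\Lambda+C_\delta\Big]|J|^2,$$

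$$\|\Xi_1\|_{\rm HS}\le C\big(|J|+|y'|\alpha^{-3/2}\big).$$

**Repulsion compensates the growth of $J$.** Let $\mathcal V=|J|^2\psi_3$. Its drift is at most

$$\psi_3\|\Xi\|_{\rm HS}^2+6\psi_3|J|\,\|\Xi\|_{\rm op}\frac{\sqrt{\mathsf v}}{\sin\alpha}+|J|^2\operatorname{drift}(\psi_3).$$

Insert (S9), and apply Young's inequality to the terms containing $\Xi_1$ or $C_\delta$. Up to an arbitrarily small error, the coefficient of $\Lambda\mathcal V$ is

$$\frac{d+8}2+6\sqrt2\,(1+\sqrt2)-\frac32(d-10)=31+6\sqrt2-d,$$

which is negative for $d\ge40$. Thus

$$\operatorname{drift}(\mathcal V)\le C\mathcal V+C|y'|^2\sin^{-6}\alpha .$$

The last term has bounded expectation, by (S10) and Cauchy–Schwarz. Localization and Gronwall's lemma give $\mathbb E|J|^2\le\mathbb E\mathcal V\le C$, uniformly in $\varrho<1$. This proves $\Phi\in\mathbb D^{1,2}(\mathcal H)$.

**Invertibility.** Since $\Phi_t$ depends only on $B$ up to time $t$, $D\Phi$ is a Hilbert–Schmidt Volterra operator. Any such operator $K$ satisfies

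$$\|(Kb)(t)\|_{L^2(\mu)}^2\le k(t)\int_0^t\|b(\tau)\|_{L^2(\mu)}^2d\tau,\qquad\int_0^Tk=\|K\|_{\rm HS}^2 .$$

Gronwall's lemma and the Fredholm alternative show that $I+K$ is invertible, with

$$\|(I+K)^{-1}\|_{\rm op}\le\sqrt2\,\exp\|K\|_{\rm HS}^2.\tag{S11}$$

This completes the proof. ∎

## S4 Infinite width: law of large numbers

### S4.1 Removing the interaction

Let $\mathbb Q$ be the law of $B$ together with an infinite sequence of conditionally iid free particles. Define

$$b_n=\gamma^{-1/2}(f-f_n),\qquad L_n=\exp\Big(\int_0^T\langle b_n,dB\rangle-\tfrac12\|b_n\|^2\Big).$$

Since $z\cdot V=2g$, the quantity $m_n=\frac1n\sum_i|Z_i|^2$ has, under (2), drift at most

$$4\langle f_n,f-f_n\rangle+Cm_n\le C-2\langle f_n,f_n\rangle+Cm_n .$$

This excludes explosion and bounds $\mathbb E\|b_n\|^2$ uniformly in $n$. The same bound holds for the dynamics stopped when $m_n$ reaches any given level.

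The stopped Girsanov densities therefore have uniformly bounded entropy. It follows that $\mathbb E_{\mathbb Q}L_n=1$ and that $(L_n)$ is uniformly integrable. Under $L_n\mathbb Q$, the first $n$ particles solve (2) with $W=B-b_n$. Conversely, the reverse change of measure up to the same stopping times, together with Lemma S1, shows that every solution has this law.

Define

$$\zeta_n^{\rm in}=\frac1{\sqrt n}\sum_{i=1}^n\big(\Psi(B,Z_i(0))-\Phi(B)\big),\qquad\zeta_n^{\rm sp}=\frac1{\sqrt n}\sum_{i=1}^n\big(\Gamma_i-\Psi(B,Z_i(0))\big),$$

and $\zeta_n=\zeta_n^{\rm in}+\zeta_n^{\rm sp}$. These are bounded in $L^2(\mathbb Q)$. For the interacting system, where $B=B^n$, we conclude that

$$f_n=\Phi(B^n)+n^{-1/2}\zeta_n,\qquad\|\zeta_n\|=O_{\mathbb P}(1).\tag{S12}$$

Moreover, $b_n\to\gamma^{-1/2}(f-\Phi(B))$ in $L^2(\mathbb Q;\mathcal H)$. By uniform integrability,

$$L_n\to L(B)\quad\text{in }L^1(\mathbb Q)\tag{S13}$$

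for a density $L$ that depends only on $B$.

### S4.2 Adapted shifts

**Lemma S2** *Let $b,b'$ range over a family of adapted processes whose norms in $\mathcal H$ are bounded in probability, and put $b^\lambda=(1-\lambda)b+\lambda b'$. For every $\delta>0$ there is a constant $C$, and for each pair an event $E$ of probability at least $1-\delta$, such that*

$$\mathbb E[1_E\,G(W+b^\lambda)]\le C\,\mathbb EG(W)\qquad\text{for all }G\ge0\text{ and }\lambda\in[0,1].$$

*Proof.* Stop both processes when the sum of their accumulated squared norms reaches a large constant. For the stopped processes, set

$$\mathcal E_\lambda=\exp\Big(-\int\langle b^\lambda,dW\rangle-\tfrac12\|b^\lambda\|^2\Big).$$

Girsanov's theorem gives $\mathbb E[\mathcal E_\lambda G(W+b^\lambda)]=\mathbb EG(W)$. Since $\log\mathcal E_\lambda$ is concave in $\lambda$, we have $\mathcal E_\lambda\ge\min(\mathcal E_0,\mathcal E_1)$. Let $E$ be the event that no stopping occurs and this minimum is at least $1/C$. ∎

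Approximation by smooth cylinder functions now gives two consequences. First, by Proposition 4.1,

$$\Phi(W+b')-\Phi(W+b)=K(b'-b),\qquad K=\int_0^1D\Phi(W+b^\lambda)\,d\lambda,\tag{S14}$$

where $K$ is Volterra and $\|K\|_{\rm HS}=O_{\mathbb P}(1)$ uniformly over the family. Second, if $\|b'-b\|\to0$ in probability, then $K-D\Phi(W+b)\to0$ in Hilbert–Schmidt norm, in probability.

### S4.3 Proof of Proposition 4.2

Realize networks of all widths, with independent initial conditions, conditionally independently given $W$. By (S12) and (S14),

$$(I+\gamma^{-1/2}K)(f_n-f_m)=n^{-1/2}\zeta_n-m^{-1/2}\zeta_m .$$

By (S11), $\|f_n-f_m\|=O_{\mathbb P}(n^{-1/2}+m^{-1/2})$. Hence $f_n$ converges in probability to an adapted limit $f_0$, at the stated rate.

The zero–one law, applied conditionally on $W$, shows that $f_0$ is a function of $W$. It is adapted to $W$ because future increments of $W$ are independent of the joint past. Passing to the limit in (S12), using (S14), gives (5). For two solutions of (5), the displayed identity holds with right side zero, so they coincide. ∎

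## S5 Infinite width: fluctuations

### S5.1 Proof of Proposition 4.3

Compare $f_n$ with $f_0$ as in Sec. S4.3. Since $\|B^n-B^0\|\to0$ in probability, the second consequence of Lemma S2 gives

$$\sqrt n\,(f_n-f_0)=R(B^n)(\zeta_n^{\rm in}+\zeta_n^{\rm sp})+o_{\mathbb P}(1).\tag{S15}$$

By (S13), the limit can be computed under $L(B)\mathbb Q$. Given $B$, the pair $(\zeta_n^{\rm in},\zeta_n^{\rm sp})$ is a normalized sum of iid centered square integrable vectors whose two components are uncorrelated. The central limit theorem in Hilbert space gives independent Gaussian limits. Since $(W,B^n)\to(W,B^0)$, this proves the convergence.

Now consider a free particle with $c(0)\ne0$ and its rerun. By Sec. S1, almost surely there is a nonempty open set of times on which $u\ne u'$ and $cc'\ne0$. At such times the two neurons have different supports, so $\Gamma\ne\Gamma'$. Hence

$$\operatorname{tr}\Sigma^{\rm sp}(B)=\tfrac12\mathbb E\big[\|\Gamma-\Gamma'\|^2\mid B\big]>0\qquad\text{almost surely.}$$

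The law of $B^0$ is absolutely continuous by Lemma S2, so the same holds at $B^0$. ∎

### S5.2 The spontaneous term cannot be predicted

**Lemma S3** *Fix $\eta>0$ and a bounded continuous function $F$ on $\mathcal H$. Let $\bar F(B)$ be the mean of $F$ under $N(0,\Sigma^{\rm sp}(B))$. For any measurable functions $G_n$ with $|G_n|\le1$,*

$$\mathbb E\Big[\big(F(\zeta_n^{\rm sp})-\bar F(B^n)\big)\,G_n(W',Z(0))\Big]\to0 .$$

*Proof.* We suppress the argument $Z(0)$. Let $\bar G_n(W)$ be the average of $G_n(W')$ over $\tilde W$. The Cameron–Martin formula and Pinsker's inequality give

$$|\bar G_n(w+k)-\bar G_n(w)|\le\sqrt n\,\|k\|/\eta\qquad(k\in\mathcal H).\tag{S16}$$

By (S13) we may work under $L(B)\mathbb Q$. Put $\epsilon_n=(\gamma n)^{-1/2}$. Then $W=\Theta_n(B)+\epsilon_n\zeta_n^{\rm sp}$, where

$$\Theta_n(B)=B-\gamma^{-1/2}(f-\Phi(B))+\epsilon_n\zeta_n^{\rm in}(B)$$

depends only on $B$ and $Z(0)$.

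Approximate $\Psi(B,z)-\Phi(B)$ in $L^2$ by finite sums $\sum_l\phi_l(z)H_l(B)$, with $\phi_l$ centered and $H_l$ smooth cylinder functions. The resulting error in $\zeta_n^{\rm in}$ has the same $L^2(\mathbb Q)$ norm for every $n$. For fixed $k\in\mathcal H$, it follows that $\zeta_n^{\rm in}(B+\epsilon_nk)-\zeta_n^{\rm in}(B)\to0$ in probability. Together with (S14), this gives

$$\Theta_n(B+\epsilon_nk)-\Theta_n(B)=\epsilon_n\big(R^{-1}k+o_{\mathbb P}(1)\big),\qquad R=R(B).$$

On the event $\|R\zeta_n^{\rm sp}-k\|\le\delta$, (S16) therefore implies

$$\big|\bar G_n(W)-\bar G_n(\Theta_n(B+\epsilon_nk))\big|\le2\wedge\frac{\delta\|R^{-1}\|_{\rm op}+o_{\mathbb P}(1)}{\eta\sqrt\gamma}.\tag{S17}$$

Given $(B,Z(0))$, the law of $\zeta_n^{\rm sp}$ converges almost surely to $N(0,\Sigma^{\rm sp}(B))$. Indeed, its summands are conditionally independent and centered. By the strong law, their averaged covariances converge in trace norm and their averaged fourth moments stay bounded. Lyapunov's central limit theorem applies.

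Take a countable continuous partition of unity $(\chi_l)$ on $\mathcal H$, with $\chi_l$ supported in the ball of radius $\delta$ around a point $k_l$. For $\zeta\sim N(0,\Sigma^{\rm sp}(B))$, set

$$p_l(B)=L(B)\,\mathbb E\big[(F(\zeta)-\bar F(B))\,\chi_l(R\zeta)\mid B\big].$$

Then $\sum_lp_l=0$ and $\sum_l|p_l|\le CL$. By tightness, finitely many $l$ suffice up to an arbitrarily small error. By (S17) and the conditional limit just proved, the expectation in the lemma equals

$$\sum_l\mathbb E_{\mathbb Q}\big[p_l(B)\,\bar G_n(\Theta_n(B+\epsilon_nk_l))\big]$$

up to an error that vanishes as $n\to\infty$ and then $\delta\to0$.

Translation by $\epsilon_nk_l$ changes the signed measure $p_l\,d\mathbb Q$ by $o(1)$ in total variation. We may therefore delete the shifts. The remaining sum is zero because $\sum_lp_l=0$. ∎

### S5.3 Proof of Proposition 4.4

We first show that

$$\|f_0(W')-f_0(W)\|=O_{\mathbb P}(\varepsilon).\tag{S18}$$

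Put $\varrho=\sqrt{1-\varepsilon^2}$ and

$$\hat B=\varrho B^0+\varepsilon\tilde W=W'+\varrho\gamma^{-1/2}(f-f_0(W)).$$

The chaos expansion bounds the mean square change of $\Phi$ between two Brownian motions of correlation $\varrho$ by $2(1-\varrho)\,\mathbb E\|D\Phi\|_{\rm HS}^2$. Since $B^0$ has an absolutely continuous law and is independent of $\tilde W$, we get $\Phi(\hat B)-\Phi(B^0)=O_{\mathbb P}(\varepsilon)$.

Both $\hat B$ and $B^0(W')$ are adapted shifts of $W'$. By (S14),

$$(I+\gamma^{-1/2}K)\big(f_0(W')-f_0(W)\big)=O_{\mathbb P}(\varepsilon),$$

and (S11) proves (S18).

Next fix $\eta>0$. The laws of $B^n$ and $B'^n$ are uniformly absolutely continuous with respect to Wiener measure, and every coordinate of $B^n-B'^n$ tends to zero in probability. Approximation by cylinder functions, as in the proof of Lemma S3, shows that

$$R(B^n)-R(B'^n),\qquad\bar F(B^n)-\bar F(B'^n),\qquad\zeta_n^{\rm in}-\zeta_n'^{\rm in}$$

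all tend to zero in probability. Subtracting (S15) for the two runs and using (S18), we find

$$\sqrt n\,(f_n-f_n')=R(B'^n)\big(\zeta_n^{\rm sp}-\zeta_n'^{\rm sp}\big)+O_{\mathbb P}(\eta)+o_{\mathbb P}(1).$$

Apply Lemma S3 with $G_n$ equal to the conditional expectation, given $(W',Z(0))$, of a bounded continuous function of $(B'^n,\zeta_n'^{\rm sp})$. It shows that, in the limit, $\zeta_n^{\rm sp}$ and $\zeta_n'^{\rm sp}$ are conditionally independent given $B^0$, each with law $N(0,\Sigma^{\rm sp}(B^0))$. Their difference has the conditional law of $\sqrt2\,\zeta^{\rm sp}$. Letting $\eta\to0$ proves the convergence.

The limit is almost surely nonzero because $R(B^0)$ is invertible and $\Sigma^{\rm sp}(B^0)\ne0$. ∎
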